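# Small Perturbations Steer Nearest Neighbor Opinion Dynamics Close to Any Target in Fixed Dimension $d\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papachristou and Fotakis predict the interests of $n$ users by giving each user an estimate in $[0,1]^d$ and repeatedly replacing it by the mean of the $k\ge2$ nearest estimates. We determine how far this iteration can move the estimates when $d$ is fixed and $n/k$ is large. Let $r=(k/n)^{1/d}$. On every input, $t$ rounds move the average user by $O(\min\{1,rt\})$, and this is tight. For $d\ge2$, once order $1/r$ rounds are allowed, any outcome can be approximated. Given any two configurations $x$ and $y$, some input within average distance $\varepsilon$ of $x$ converges and stays within average distance $\varepsilon$ of $y$ from round $O_{d,\varepsilon}(1/r)$ on. For independent samples from a continuous positive density, with $\ln n\le k=o(n)$, moving each user by only $O(r)$ suffices, with high probability, to approximate any prescribed measurable map. Such adversarial perturbations can make the iteration turn an AUC-ROC near 1 into one near 0. We also show that, in the worst case, the iteration approximates the stochastic model from which it was derived for $\Theta(1/r)$ rounds.

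> *"And if the blind lead the blind, both shall fall into the ditch."* (Matthew 15:14)

## 1 Introduction

A simple way to estimate a user's interests is to average the public profiles of the influencers she follows. Papachristou and Fotakis [1] refine this *collaborative filtering* baseline by opinion dynamics. They introduce the stochastic *Nearest Neighbor Influence Model* (NNIM) and derive from it a deterministic *mean-field iteration*, in which every estimate moves to the mean of the $k$ estimates closest to it. The final state is their prediction. In their experiments it often improves on the baseline.

The iteration looks like a cautious form of smoothing. Users only listen to users who nearly agree with them, and with a single label they never overtake one another. This suggests two questions. How much can a given number of rounds improve on the baseline? And must the final prediction resemble the baseline at all?

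**Approach and Contribution.** We answer both questions for a fixed number $d$ of labels. The answers depend on the scale $r=(k/n)^{1/d}$.

First, the largest possible average displacement after $t$ rounds is $\Theta_d(\min\{1,rt\})$ (Theorem 1). So $o(1/r)$ rounds improve the mean error of the baseline by only $o(1)$, whatever the data. We also obtain the tight bound for the regularized iteration of [1].

Our main result is that for $d\ge2$ and large $n/k$, a constant multiple of $1/r$ rounds suffices to approximate *any* outcome. We may prescribe a starting point and a destination for each user, and some trajectory meets both prescriptions up to a small average error (Theorem 2). We add no users and do not change the update rule. For random data from a continuous positive density and $k\ge\ln n$, the destination may be any measurable function of the starting point, and nobody needs to be displaced by more than $O(r)$ (Theorem 3). This is the order of a typical user's distance to her own $k$-th nearest neighbor. The number of rounds is of optimal order in both theorems, and both fail for $d=1$.

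The construction arranges users in *convoys*. These are chains of small groups whose gaps shrink toward the front, so that each group follows the one ahead. We prove that a convoy placed on a smooth curve stays close to it and keeps its neighbor relations forever. We then fold bundles of curves so that almost all their users start in a prescribed region, while the curves end at a prescribed destination.

### 1.1 Related Work

**Nearest neighbor opinion dynamics** with scalar opinions were analyzed by Rossi and Frasca [2] under asynchronous updates, and by Ceragioli, Frasca and Rossi [3] in continuous time. These works describe equilibria and prove consensus for small populations. The closest results to ours are in [3]. It proves order preservation, analyzes the chains that arise when each agent follows one neighbor, and shows that a small perturbation can split a large cluster. Our convoys are curved versions of those chains. We know of no earlier description of the outcomes that small perturbations can produce in higher dimension.

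**Convergence of NNIM** is the subject of [1, Theorem 1], which asserts finite-time convergence of the mean-field iteration and an iteration bound independent of $n$. We do not use that statement, and it does not hold as written. Our convoys never reach their limits exactly, and Theorems 1 and 2 give inputs that remain far from their limits for $\Omega(1/r)$ rounds.

**Complex behavior in averaging systems** is known when the interaction rules can be designed. Chazelle [4] shows that diffusive influence systems can be Turing-complete. Etesami and Touri [5] and Hegarty, Ognissanti and Wedin [6] construct nonconvergent Hegselmann–Krause systems using individually chosen radii and stationary groups. We also use stationary groups, but all our users obey one rule with a given $k$, and all our trajectories converge.

**Geometric tools** in our proofs come from several places. Lemma 1 is a version of the standard bounded-overlap argument for nearest neighbor balls [7]. Chains of pursuers were studied by Bruckstein [8]. Lengthening a curve by fine oscillations is the idea behind the Nash–Kuiper construction [9]. An analogous contrast between $d=1$ and $d\ge2$ occurs in the approximation of maps by diffeomorphisms [10].

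## 2 The Mean-Field Iteration

There are $n$ peripheral users, and $2\le k\le n$. Write $I=[0,1]^d$ and $r=(k/n)^{1/d}$, and let $|\cdot|$ be the Euclidean norm. An *input* is a configuration $\phi^{(0)}\in I^n$. In [1], $\phi_u^{(0)}$ is the mean of the binary vectors of the *core* nodes that $u$ follows. We treat the core as given and omit the optional PCA step.

Let $K^{(t)}(u)$ consist of the $k$ users nearest to $u$ at time $t$, including $u$. The iteration is

$$\phi_u^{(t+1)}=\frac1k\sum_{v\in K^{(t)}(u)}\phi_v^{(t)}.\tag{1}$$

Its regularized form, with parameter $\alpha\ge0$, is

$$\phi_u^{(t+1)}=\frac1{k+\alpha}\Big(\sum_{v\in K^{(t)}(u)}\phi_v^{(t)}+\alpha\phi_u^{(0)}\Big).\tag{2}$$

The *macroscopic vector* is $\mu^{(t)}=\frac1n\sum_u\phi_u^{(t)}$. We compare configurations by the mean of the users' root mean squared errors,

$$\operatorname{dist}(x,y)=\frac1{n\sqrt d}\sum_u|x_u-y_u|\in[0,1].$$

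As an *example*, take $d=1$, $k=2$ and the input $(0,\frac12,\frac56,1,1)$. The gaps decrease from left to right, so each of the first three users follows her right neighbor. The next state is $(\frac14,\frac23,\frac{11}{12},1,1)$. The gaps keep decreasing from left to right, and everyone converges to 1. This is a convoy.

### 2.1 Reachable Predictions

We first bound the speed of the iteration.

**Theorem 1.** *Let $d\ge1$. Consider (2), and put $h=\min\{t,k/\alpha\}$, with $h=t$ if $\alpha=0$.*

1. *For every input and all tie-breaking, $\operatorname{dist}(\phi^{(t)},\phi^{(0)})\le2rh$. If each user may instead use any $k$ users within $c\ge1$ times the distance to her $k$-th nearest neighbor, the bound is $2crh$.*
2. *If $n\ge3k$, there is an input for which, for all $t$ and $\alpha$, the first coordinate of $\mu^{(t)}-\mu^{(0)}$ is at least $\min\{1,rh\}/(144\cdot2^d)$.*

The next two theorems concern (1) with exact neighbors. Call an input *$C$-tame* if:

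- it arises from a core of at most $C/r^2$ nodes;
- its trajectory does not depend on tie-breaking;
- its trajectory has a limit $\phi^{(\infty)}$, and $\operatorname{dist}(\phi^{(t)},\phi^{(\infty)})\le e^{-t/18}$ for $t\ge C/r$.

Such a core has sublinear size whenever $d\ge3$, or $d=2$ and $k\to\infty$.

**Theorem 2.** *For every $d\ge2$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $2\le k\le n/C$, and let $x,y\in I^n$ be arbitrary. Then some $C$-tame input satisfies*

$$\operatorname{dist}(\phi^{(0)},x)\le\varepsilon\qquad\text{and}\qquad\operatorname{dist}(\phi^{(t)},y)\le\varepsilon\quad\text{for all }t\ge C/r.$$

**Theorem 3.** *Fix $d\ge2$, $\varepsilon\in(0,1)$, a continuous positive probability density $f$ on $I$, and a measurable map $\Phi:I\to I$. There is a constant $C$ with the following property. Let $\ln n\le k=o(n)$, draw $x_1,\dots,x_n$ independently from $f$, and put $y_u=\Phi(x_u)$. With probability $1-o(1)$, some $C$-tame input satisfies*

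$$\max_u|\phi_u^{(0)}-x_u|\le Cr\qquad\text{and}\qquad\operatorname{dist}(\phi^{(t)},y)\le\varepsilon\quad\text{for all }t\ge C/r.$$

Theorem 3 covers both choices tested in [1], namely $k=\lceil\log n\rceil$ and $k=\lceil\sqrt n\rceil$. All three theorems are proved in Appendix A.

**Optimality.** By Theorem 1, any trajectory from within $\varepsilon$ of $x$ to within $\varepsilon$ of $y$ takes at least $(\operatorname{dist}(x,y)-2\varepsilon)/(2r)$ rounds. Hence the order $1/r$ cannot be improved. For $d=1$, with ties broken by fixed user identifiers, the iteration preserves order [1, Lemma 1]. It therefore cannot approximately exchange the lower and upper halves of a population, so $d\ge2$ is necessary.

## 3 Consequences for Interest Prediction

### 3.1 Accuracy and Ranking Quality

By Theorem 1 and the triangle inequality, $t$ rounds reduce the distance to any ground truth by at most $2rh$. The same holds for the macroscopic RMSE reported in [1], because $d^{-1/2}|\mu^{(t)}-\mu^{(0)}|\le\operatorname{dist}(\phi^{(t)},\phi^{(0)})$. The regularized experiments of [1] use $\alpha=1$ and $k=\lceil\log n\rceil$. With these parameters and fixed $d$, the possible gain tends to zero however many rounds are run.

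Without regularization, long runs can reverse a good ranking. Recall that the micro-averaged AUC-ROC is the fraction of pairs, consisting of a positive and a negative entry of the label matrix, that the scores order correctly. Ties count one half.

**Corollary 1.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$, and let $\ln n\le k=o(n)$. Draw the $x_u$ independently and uniformly from $I$, and give user $u$ label $i$ exactly when $x_{ui}>1/2$. For a constant $C$, with probability $1-o(1)$, moving each user by at most $Cr$ produces an input whose AUC-ROC under (1) is at least $1-\varepsilon$ at time 0 and at most $\varepsilon$ at all times $t\ge C/r$.*

*Proof.* Put $\delta=\varepsilon/7$ and apply Theorem 3 with $\Phi(x)=\mathbf 1-x$ and accuracy $\delta^2$. The mean absolute error over entries is at most $\operatorname{dist}$. So for $t\ge C/r$, at most a $\delta$ fraction of the entries differ from $1-x_{ui}$ by more than $\delta$.

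With probability $1-o(1)$, a $2\delta+o(1)$ fraction of the entries have $|x_{ui}-1/2|\le\delta$, and each class contains a $1/2+o(1)$ fraction. Thus all but a $3\delta+o(1)$ fraction of the scores lie strictly on the wrong side of $1/2$, and the AUC-ROC is at most $6\delta+o(1)$. At time 0, once $Cr<\delta$, the same count gives at least $1-4\delta-o(1)$. ∎

### 3.2 Validity of the Mean-Field Approximation

In the stochastic NNIM, user $u$ starts with a binary vector $X_u^{(0)}$ of mean $\phi_u^{(0)}$. In each round she draws a new binary vector whose mean is the average of her $k$ nearest vectors in Hamming distance. Let $e(t)=\operatorname{dist}(\phi^{(t)},\mathbb EX^{(t)})$ be the error of approximating this process by (1).

**Corollary 2.** *For every input, $e(t)\le2rt+(2r)^d$. For $d\ge2$ and $\varepsilon\in(0,1)$ there is a $C$ such that, whenever $2\le k\le n/C$, some input has $e(t)\ge1-\varepsilon$ for all $t\ge C/r$.*

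*Proof.* If at least $k$ users share a binary vector, none of them ever changes it. Hence fewer than $2^dk$ users ever change, and convexity gives $\operatorname{dist}(\mathbb EX^{(t)},\phi^{(0)})\le(2r)^d$. Theorem 1 now gives the first claim. For the second, apply Theorem 2 with accuracy $\varepsilon/3$, all $x_u=\mathbf 0$ and all $y_u=\mathbf 1$. Enlarge $C$ so that $(2r)^d\le\varepsilon/3$. ∎

For $d=1$ and large $n/k$, Theorem 1(2) similarly gives an error bounded away from zero for $t\ge1/r$. In every fixed dimension, the worst-case horizon of the approximation is therefore $\Theta(1/r)$.

## 4 Discussion, Impact & Conclusion

For fixed $d\ge2$, the number of rounds needed to change the baseline appreciably is of the same order as the number that suffices to replace it by an arbitrary prediction. A guarantee for long runs must therefore use fine information about the input. Even knowing every estimate to within $O(r)$ is not enough.

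Our inputs are adversarial and precisely coordinated. They do not show what happens to an unperturbed random sample after $1/r$ rounds, and they do not constitute a practical attack. Our constants depend on $d$, and Theorem 1(1) is vacuous for (1) when $d\ge\log_2(n/k)$. The results thus do not conflict with the gains that [1] reports on datasets with many labels. It remains open whether perturbations of size $o(r)$ can steer random samples.

## A Theoretical Properties of the Iteration

**Neighborhood Radii.** For a configuration $x\in I^n$, let $\rho_u$ be the distance from $u$ to her $k$-th nearest user, counting herself.

**Lemma 1.** $\frac1{n\sqrt d}\sum_u\rho_u\le2r$.

*Proof.* Since $\rho_u\le\sqrt d$, there is an open cube in $I$ of side $\rho_u/(2\sqrt d)$ with a corner at $x_u$. It is empty if $\rho_u=0$. Its points are at distance less than $\rho_u/2$ from $x_u$.

Suppose the cubes of a set $S$ of users share a point, and let $u\in S$ have the largest radius. Every member of $S$ is at distance less than $\rho_u$ from $x_u$, so $|S|<k$. Comparing volumes gives $\sum_u(\rho_u/(2\sqrt d))^d\le k$. The power mean inequality finishes the proof. ∎

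**Convoys.** Put $m=\lceil k/2\rceil$ and $p=(k-m)/k\in[\frac13,\frac12]$. A *block* consists of $m$ coincident users, and an *anchor* of at least $k$. Any group of at least $k$ coincident users stays fixed. A *convoy of length $L$* has blocks at $w_0,\dots,w_{L-1}$ and an anchor at $w_L$.

Suppose $w_{i+1}\ne w_i$, and every user outside groups $i$ and $i+1$ is strictly farther from $w_i$ than $w_{i+1}$ is. Since $k-m\le m$, a user in block $i$ averages her own block with $k-m$ users at $w_{i+1}$, however ties are broken. If this holds for all $i<L$, then (1) becomes

$$w_i^{(t+1)}=(1-p)w_i^{(t)}+pw_{i+1}^{(t)}\quad(i<L),\qquad w_L^{(t+1)}=w_L^{(t)}.\tag{3}$$

Let $B_t$ count the successes in the first $t$ of a sequence of independent trials with success probability $p$. The solution of (3) is

$$w_i^{(t)}=\mathbb E\,w^{(0)}_{\min\{i+B_t,L\}}.\tag{4}$$

**Proof of Theorem 1.** Put $\lambda=k/(k+\alpha)$ and $D_t=\operatorname{dist}(\phi^{(t)},\phi^{(0)})$. The mean of the neighbors of $u$ is within $c\rho_u$ of $\phi_u^{(t)}$. Lemma 1 gives $D_{t+1}\le\lambda(D_t+2cr)$, so $D_t\le2cr\sum_{j=1}^t\lambda^j\le2crh$. This proves part 1.

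For part 2, let $W=\lfloor(n/3k)^{1/d}\rfloor$, $L=2W$ and $\gamma(s)=(3s-s^2)/2$. For each $z\in\{0,\frac1W,\dots,\frac{W-1}W\}^{d-1}$, place a convoy at the points $(\gamma(i/L),z)$, $0\le i\le L$. This requires $W^{d-1}(Lm+k)\le3W^dk\le n$ users. The others join an anchor.

The gaps $g_0,\dots,g_{L-1}$ of a convoy are initially strictly decreasing and lie in $(\frac1{2L},\frac3{2L})$. Put $g_L=0$. As long as each block follows its successor,

$$g_i^{(t+1)}=\lambda\big((1-p)g_i^{(t)}+pg_{i+1}^{(t)}\big)+(1-\lambda)g_i^{(0)}.$$

So the gaps stay positive, strictly decreasing and below $\frac3{2L}$. Different convoys are at least $\frac2L$ apart. By induction, each block follows its successor forever.

Unrolling (2) now gives (4) with $B_t$ replaced by $B_\tau$. Here $\tau\le t$ is independent of the trials, and $\Pr[\tau\ge j]=\lambda^j$ for $j\le t$. In particular, no user has negative displacement in the first coordinate. With $N=\min\{t,W\}$, a block $i<W$ has advanced by at least

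$$\frac{\mathbb E\min\{B_\tau,W\}}{2L}\ge\frac{\mathbb EB_{\min\{\tau,W\}}}{4W}=\frac p{4W}\sum_{j=1}^N\lambda^j.$$

Bernoulli's inequality gives $\lambda^N\le(1+N\alpha/k)^{-1}$. Summing the geometric series, we get $\sum_{j=1}^N\lambda^j\ge N/(1+N\alpha/k)\ge\frac12\min\{W,h\}$. Since $W\le1/r$, the advance is at least $\min\{1,rh\}/24$. These blocks contain $W^dm\ge n/(6\cdot2^d)$ users, which proves part 2. ∎

**Curved Convoys.** The gaps of a convoy tend to zero, so additive error bounds cannot control its neighbor relations forever. We obtain relative bounds from the following lemma, which holds even when the conditioning event is very unlikely.

**Lemma 2.** *Let $B\sim\operatorname{Bin}(t,p)$, let $q\ge0$ be an integer, and put $b=\min\{tp,q\}$. Then*

$$\mathbb E[(B-b)^2\mid B\le q]\le2q\qquad\text{and}\qquad\mathbb E(\min\{B,q\}-b)^2\le2q.$$

*Proof.* Suppose $tp\le q$. Then $\operatorname{Var}B\le q$. Also $\Pr[B\le q]\ge\frac12$, because $B$ has a median at most $\lceil tp\rceil$ [11]. Both claims follow, the second because $|\min\{B,q\}-tp|\le|B-tp|$.

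Suppose $tp>q$, and write $a_l=\Pr[B=l]$ and $a_{-1}=0$. For $1\le l\le q$,

$$\frac{a_{l-1}}{a_l}=\frac{l(1-p)}{(t-l+1)p}\le\frac lq.$$

Therefore

$$\sum_{l=0}^q(q-l)^2a_l\le q\sum_{l=0}^q(q-l)(a_l-a_{l-1})=q\sum_{l=0}^{q-1}a_l\le q\Pr[B\le q].$$

This gives both claims. ∎

A *tube* is a smooth embedding $\Gamma:[0,1]\times[0,1]^{d-1}\to(0,1)^d$ such that $\partial_s|\partial_s\Gamma(s,z)|<0$ everywhere. By compactness it is bi-Lipschitz. Its *exit* is $\Gamma(\{1\}\times[0,1]^{d-1})$. Its *measure* is the image of Lebesgue measure under $\Gamma$.

**Lemma 3 (Persistence of Convoys).** *For every tube $\Gamma$ there are $\theta,C_0,L_0>0$ with the following property. Let $\gamma=\Gamma(\cdot,z)$ for any $z$, let $L\ge L_0$, and let $p\in[\frac13,\frac12]$. Suppose $w_i^{(0)}\in I$ and $|w_i^{(0)}-\gamma(i/L)|\le\theta/L^2$ for $0\le i\le L$. Then the solution of (3) satisfies, for all $t\ge0$:*

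- (a) *Every $w_i^{(t)}$ is within $C_0/L$ of the curve $\gamma$, and $0<|w_{i+1}^{(t)}-w_i^{(t)}|\le C_0/L$ for $i<L$.*
- (b) *$|w_j^{(t)}-w_i^{(t)}|>|w_{i+1}^{(t)}-w_i^{(t)}|$ for $i<L$ and $j\notin\{i,i+1\}$.*
- (c) *If $t\ge6L$, then $|w_i^{(t)}-w_L^{(0)}|\le\sqrt d\,e^{-t/18}$ for all $i$.*

*Proof.* All constants depend only on $\Gamma$, and we take $\theta\le1$. The first three derivatives of $\gamma$ are bounded. For some $c>0$,

$$|\gamma'|\ge c,\qquad\langle\gamma',\gamma''\rangle\le-c,\qquad|\gamma(s)-\gamma(s')|\ge c|s-s'|.$$

Choose $\delta>0$ so that $\langle\gamma'(s),\gamma'(s')\rangle\ge c^2/2$ whenever $|s-s'|\le\delta$. Fix $t$, and write $B=B_t$, $w_i=w_i^{(t)}$ and $\sigma_i=\min\{1,(i+tp)/L\}$.

*Positions.* Let $V_i=\min\{i+B,L\}/L$. Lemma 2 with $q=L-i$ gives $\mathbb E(V_i-\sigma_i)^2\le2/L$. By (4) and Taylor's theorem at $\mathbb EV_i$,

$$w_i=\gamma(\mathbb EV_i)+O(L^{-1})=\gamma(\sigma_i)+O(L^{-1/2}).\tag{5}$$

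*Directions of the gaps.* For $l<L$, put $\Delta_l=w_{l+1}^{(0)}-w_l^{(0)}=\gamma'(l/L)/L+O(L^{-2})$. For $j<L$, put $g_j=w_{j+1}-w_j$ and $P_j=\Pr[j+B<L]>0$. Let $Y_j$ have the law of $j+B$ conditioned on $j+B<L$. Lemma 2 with $q=L-1-j$ gives $\mathbb E|Y_j/L-\sigma_j|=O(L^{-1/2})$. By (4),

$$g_j=\frac{P_j}Lv_j,\qquad v_j:=L\,\mathbb E\Delta_{Y_j}=\gamma'(\sigma_j)+O(L^{-1/2}).\tag{6}$$

For large $L$, (5) and (6) prove (a).

*Lengths of the gaps.* Let $1\le j<L$. Again by (4),

$$g_{j-1}=P_j\,\mathbb E\Delta_{Y_j-1}+\Pr[j+B=L]\,\Delta_{L-1}.$$

For $1\le l<L$ we have $\Delta_{l-1}-\Delta_l=-L^{-2}\big(\gamma''(l/L)+O(\theta+L^{-1})\big)$. Hence

$$\langle g_{j-1}-g_j,v_j\rangle=\frac{P_j}{L^2}\Big(-\langle\gamma''(\sigma_j),\gamma'(\sigma_j)\rangle+O(\theta+L^{-1/2})\Big)+\Pr[j+B=L]\,\langle\Delta_{L-1},v_j\rangle.$$

For small $\theta$ and large $L$, the first term is at least $cP_j/(2L^2)$. There are two cases for the second term.

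- If $\sigma_j\ge1-\delta$, it is nonnegative for large $L$, by (6) and the choice of $\delta$.
- If $\sigma_j<1-\delta$, then $L-j-tp>\delta L$ and $t\le3L$. Hoeffding's inequality gives $\Pr[j+B\ge L]\le e^{-2\delta^2L/3}$. So $P_j\ge\frac12$, and the second term is exponentially small in $L$.

In both cases the sum is positive for large $L$. Since $g_j$ is a positive multiple of $v_j$, we get $\langle g_{j-1},g_j\rangle>|g_j|^2$. Thus

$$|g_{j-1}|>|g_j|.\tag{7}$$

*Nearest neighbors.* Inequality (7) proves (b) for $j=i-1$. Let $|j-i|\ge2$. If $|\sigma_i-\sigma_j|>\delta$, then (5) gives $|w_j-w_i|\ge c\delta-O(L^{-1/2})>C_0/L$. Otherwise, by (6), the gaps between $w_i$ and $w_j$ have pairwise positive inner products. Their sum is then strictly longer than each of them. They include $g_i$ if $j>i$, and $g_{i-1}$ if $j<i$. Together with (7), this proves (b).

Finally, for $t\ge6L$, Hoeffding's inequality gives $\Pr[B<L]\le\Pr[B-tp\le-t/6]\le e^{-t/18}$. Now (c) follows from (4). ∎

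**Routing.** We next build disjoint tubes whose measures nearly fill given cubes and whose exits lie near given points. We use the following standard fact [12]. If $\Omega$ is a connected smooth manifold of dimension at least two, then any finite list of distinct points of $\Omega$ is carried to any other such list of the same length by a compactly supported diffeomorphism.

**Lemma 4 (Routing).** *Let $d\ge2$ and $\eta\in(0,1)$. Let $Q_1,\dots,Q_A\subset I$ be disjoint open axis-parallel cubes of diameter at most $\eta/2$, and let $\bar y_1,\dots,\bar y_A\in I$. There are pairwise disjoint tubes $\Gamma_a$, with exits $E_a$ and measures $\nu_a$, and compact sets $S_a\subset Q_a$, such that:*

- (a) *Every point of $E_a$ is within $\eta$ of $\bar y_a$, and $E_a\cap S_a=\emptyset$.*
- (b) *The density of $\nu_a$ is at most $(1+\eta)/\operatorname{vol}Q_a$ on $S_a$, and at most $\eta$ elsewhere.*

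*Proof.* Fix $\xi\in(0,1)$ with $(1+\xi)/(1-\xi)^2\le1+\eta$.

*Step 1: disjoint routes.* Choose concentric closed cubes $D_a\subset Q_a$ with $\operatorname{vol}D_a\ge(1-\xi)\operatorname{vol}Q_a$. The open set $\Omega=(0,1)^d\setminus\bigcup_aD_a$ is connected, since $d\ge2$. By the diameter assumption, there are distinct points $y'_a\in\Omega$ with $|y'_a-\bar y_a|<\eta/2$.

Choose $q_a\in Q_a\setminus D_a$ on the ray from the center of $D_a$ in direction $e_1$. Take a compactly supported diffeomorphism $\Psi$ of $\Omega$ with $\Psi(q_a)=y'_a$ for all $a$, and extend it by the identity to $(0,1)^d$.

We now suppress the index $a$. Let $\ell$ be the side of $D$, and let $b$ be the center of its face with the smallest first coordinate. Write $q=b+\ell s_*e_1$, so $s_*>1$. For $(s,z)\in[0,s_*]\times[0,1]^{d-1}$, define

$$G(s,z)=\Psi\Big(b+\ell\big(s,\ \chi(s)(z-\tfrac12\mathbf 1)\big)\Big).$$

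Here $\chi:[0,s_*]\to(0,1]$ is smooth and equals 1 near $[0,1]$. We take $\chi(s_*)$ so small that the image of the face $s=s_*$ is within $\eta$ of $\bar y$.

The argument of $\Psi$ lies in $Q$, so the maps $G$ for different $a$ are embeddings with disjoint images. Since $\Psi$ is the identity near $D$, there is a $\delta>0$ such that $G(s,z)=b+\ell(s,z-\frac12\mathbf 1)$ for $s\le1+\delta$. The part $s\le1$ has image $D$.

*Step 2: decreasing speed.* Choose a smooth $\beta:[0,s_*]\to(0,\infty)$ such that

$$1\le\beta\le1+\xi\ \text{ on }[0,1],\qquad\partial_s\big(\beta|\partial_sG|\big)<0\ \text{ everywhere}.$$

This is possible because $|\partial_sG|=\ell$ for $s\le1+\delta$. Indeed, set $\beta(1)=1$ and take $(\log\beta)'$ negative throughout, close to zero on $[0,1]$, and below $-\max\partial_s\log|\partial_sG|$ on $[1+\delta,s_*]$.

*Step 3: folding.* Let $\Lambda>1$. Take a smooth function $\zeta$ supported in $(0,1)$ such that $J=\sqrt{1+(\zeta'/\ell)^2}$ is at most $\Lambda$ everywhere and equals $\Lambda$ on a set of length at least $1-\xi$. A sawtooth with rounded corners will do. By using many teeth, we can make $\sup|\zeta|$ arbitrarily small. Put

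$$\widetilde G(s,z)=G(s,z)+\zeta(s)e_2,\qquad S=\widetilde G\big([0,1]\times[0,1]^{d-1}\big).$$

Then $|\partial_s\widetilde G|=J|\partial_sG|$, and $\widetilde G$ has the same Jacobian determinant as $G$.

The map $\widetilde G$ is injective on $s\le1+\delta$, where the first coordinate determines $s$. It equals $G$ on $s\ge1$. The image of the part $s\ge1+\delta$, and the images of all other routes, are at positive distance from $D$. So for small $\sup|\zeta|$, the maps $\widetilde G$ are still disjoint embeddings into $(0,1)^d$, and $S\subset Q$. By injectivity, $S$ misses the image of the face $s=s_*$.

*Step 4: reparametrization.* Put

$$U=\int_0^{s_*}\frac J\beta\ \ge\ \frac{(1-\xi)\Lambda}{1+\xi},\qquad u(s)=\frac1U\int_0^s\frac J\beta,\qquad\Gamma(u(s),z)=\widetilde G(s,z).$$

The speed $|\partial_u\Gamma|=U\beta|\partial_sG|$ has negative derivative by Step 2. Hence $\Gamma$ is a tube, and it satisfies (a).

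The density of its measure at $\widetilde G(s,z)$ is $J/(U\beta\,|\det\nabla G|)$. For $s\le1$, this is at most $\Lambda/(U\ell^d)\le(1+\eta)/\operatorname{vol}Q$. For $s>1$ we have $J=1$, so it is at most $1/U$ times a constant independent of $\Lambda$. Taking $\Lambda$ large proves (b). ∎

**Loading the Tubes.** We fill each tube with about $r^{1-d}$ parallel convoys, each of length about $1/r$. In the next lemma, $F^+$ denotes the open $Cr$-neighborhood of a set $F$.

**Lemma 5 (Loading).** *Fix $d\ge2$, $\pi>0$, and pairwise disjoint tubes $\Gamma_1,\dots,\Gamma_A$ with exits $E_a$ and measures $\nu_a$. There is a $C$ such that the following holds whenever $r\le1/C$. Given real numbers $n_a\in\{0\}\cup[\pi n,n]$, one can choose positions for a nonempty family of convoys for each tube with $n_a>0$, and a set of parking spots in $I$, such that:*

- (a) *The blocks of tube $a$ hold between $n_a-rn$ and $n_a$ users. The tube has at most $rn/k$ anchors, all in $E_a^+$.*
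- (b) *For every $F\subseteq I$, the blocks of tube $a$ that start in $F$ hold at most $n_a\nu_a(F^+)$ users. At most $2n_a\nu_a(F^+\cap E_a^+)/k$ of its anchors lie in $F$.*
- (c) *Every point of $I$ is within $Cr$ of a parking spot.*
- (d) *Suppose an input has $m$ users in each block, at least $k$ in each anchor, and all other users in groups of at least $k$ at parking spots. Then it is $C$-tame, and each block converges to its anchor.*

*Proof.* Take $\theta,C_0,L_0$ in Lemma 3 to work for all the tubes. Choose $c_0>0$ such that different tubes are at least $c_0$ apart and $|\Gamma_a(s,z)-\Gamma_a(s',z')|\ge c_0|z-z'|$ for every $a$. For a small constant $\delta\in(0,1)$, put

$$W=\lfloor\delta/r\rfloor,\qquad L_a=\Big\lfloor\frac{n_a}{mW^{d-1}}\Big\rfloor,\qquad\omega=\frac{c_0}{10W}.$$

For $n_a>0$, small $\delta$ and $r\le\delta$, the identity $k=nr^d$ gives

$$\tfrac\pi2\delta^{-d}W\le L_a\le2^d\delta^{1-d}/r.$$

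Fix $\delta$ so small that $L_a\ge W$ and $C_0/L_a\le\omega$. For small $r$ we also have $L_a\ge L_0$. Choose an integer $M=O(r^{-2})$ such that $\sqrt d/M\le\min\{\omega,\theta/L_a^2\}$ whenever $n_a>0$. *Rounding* means moving to a nearest point of the grid $I\cap M^{-1}\mathbb Z^d$.

The *lanes* are the curves $\Gamma_a(\cdot,z)$ with $z\in\{0,\frac1W,\dots,\frac{W-1}W\}^{d-1}$. Different lanes are at least $10\omega$ apart. If $n_a>0$, give each lane of tube $a$ a convoy at the rounded points $\Gamma_a(i/L_a,z)$, $0\le i\le L_a$. Since $kW^{d-1}\le rn$, this proves (a).

Associate with block $i$ of lane $z$ the cell

$$\Gamma_a\Big(\big[\tfrac i{L_a},\tfrac{i+1}{L_a}\big]\times\big(z+[0,\tfrac1W]^{d-1}\big)\Big).$$

The cells overlap only in null sets. Each lies within $O(r)$ of its block and has $\nu_a$-measure $1/(L_aW^{d-1})\ge m/n_a$. The last cell of a lane also lies within $O(r)$ of the anchor and of $E_a$. As $k\le2m$, this proves (b).

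The *parking spots* are the grid points at distance at least $3\omega$ from all lanes. A point at distance at least $4\omega$ from all lanes rounds to a parking spot. Any other point is within $4\omega$ of a lane point $\Gamma_a(s,z)$. Increase the first coordinate of $z$ by $1/(2W)$. This moves $\Gamma_a(s,z)$ by $O(r)$ to a point at distance at least $5\omega$ from all lanes, which rounds to a parking spot. This proves (c).

For (d), anchors and parked groups never move. Suppose all convoys have obeyed (3) up to time $t$. By Lemma 3(a), each block is within $\omega$ of its lane, and at positive distance at most $\omega$ from its successor. It is therefore at least $8\omega$ from other convoys and at least $2\omega$ from parked groups. By Lemma 3(b), the other groups of its own convoy are also farther away than its successor. So (3) holds for one more round, under any tie-breaking. By induction it holds forever, and Lemma 3(c) gives the required convergence for $t\ge6\max_aL_a=O(1/r)$.

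Finally, take a core with $M$ copies of each vector in $\{0,1\}^d$. The grid point $(j_1,\dots,j_d)/M$ is the mean of the $M$ vectors $(\mathbf 1\{l\le j_i\})_{i\le d}$, $1\le l\le M$. So the input arises from a core of $2^dM=O(r^{-2})$ nodes. ∎

**Proof of Theorem 2.** Put $\eta=\varepsilon/10$ and partition $I$ into congruent cubes of diameter at most $\eta/2$. A *type* is an ordered pair $a=(R,R')$ of these cubes, and user $u$ has this type if $x_u\in R$ and $y_u\in R'$. Let $A$ be the number of types.

Choose pairwise disjoint open cubes $Q_a\subset R$ and points $\bar y_a\in R'$, one for each type. Apply Lemma 4, and then Lemma 5 with $\pi=\eta/(2A)$. The tubes and the constant $C$ of Lemma 5 depend only on $d$ and $\varepsilon$.

Let $N_a$ count the users of type $a$. Set $n_a=N_a-rn$ if $N_a\ge2\pi n$, and $n_a=0$ otherwise. For $r\le\pi$ these values are admissible, and at least one is positive. By Lemma 5(a), when $n_a>0$ there are enough users of type $a$ to fill the blocks and anchors of tube $a$. Do so, and add all remaining users to one anchor. By Lemma 5(d), the input is tame.

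At most $(\eta+2Ar)n$ users are outside blocks. By Lemma 4(b), $\nu_a(I\setminus Q_a)\le\eta$. So by Lemma 5(b), at most $\eta n$ users in blocks start farther than $Cr$ from their cube $Q_a$. Every other user in a block starts within $\eta/2+Cr$ of $x_u$. Hence

$$\operatorname{dist}(\phi^{(0)},x)\le\tfrac52\eta+(2A+C)r.$$

Every user in a block converges to an anchor within $Cr+\eta+\eta/2$ of $y_u$. For $t\ge C/r$, this gives

$$\operatorname{dist}(\phi^{(t)},y)\le\tfrac52\eta+(2A+C)r+e^{-t/18}.$$

Both bounds are below $\varepsilon$ once $n/k$ exceeds a constant depending only on $d$ and $\varepsilon$. Enlarging $C$ completes the proof. ∎

**Proof of Theorem 3.** Put $\kappa=\varepsilon/11$, $f_0=\min f\in(0,1]$ and $\eta=\kappa f_0$. Partition $I$ into congruent cubes of diameter at most $\eta/2$, with interiors $Q_a$. Let $f_a=\inf_{Q_a}f$, and let $\bar y_a$ be the average of $\Phi$ over $Q_a$. The density $f$ is uniformly continuous, and these averages converge to $\Phi$ in $L^1$ as the partition is refined. We can therefore fix a partition with

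$$\sum_af_a\operatorname{vol}Q_a\ge1-\kappa,\qquad\sum_a\int_{Q_a}|\Phi-\bar y_a|\,f\le\kappa.\tag{8}$$

Apply Lemma 4, and then Lemma 5 with $n_a=(1-5\kappa)nf_a\operatorname{vol}Q_a$. Let $C$ be the constant of Lemma 5. Note that $r\to0$.

*Local demand.* For small $r$, the set $E_a^+$ misses $S_a$. Consider the measure $\sum_an_a(\nu_a+2\nu_a|_{E_a^+})$. The tubes are disjoint, so at each point only one index $a$ contributes. On $S_a$, its contribution to the density is at most $(1-5\kappa)(1+\eta)nf\le(1-4\kappa)nf$. Elsewhere it is at most $3\eta n\le(1-4\kappa)nf$. By Lemma 5(b), filling all blocks and anchors in a set $F$ requires at most

$$(1-4\kappa)\,n\int_{F^+\cap I}f\tag{9}$$

users.

*Local supply.* Take a second partition of $I$, into congruent cubes $F$ of side between $Hr$ and $2Hr$, where $H$ is a large constant. We have $\operatorname{vol}F^+\le(1+2C/H)^d\operatorname{vol}F$, and $f$ is bounded above and away from zero. So for large $H$, (9) is at most $(1-3\kappa)n\int_Ff$.

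The number of samples in $F$ is binomial with mean $n\int_Ff\ge f_0H^dk$. By the Chernoff bound, it falls below $1-\kappa$ times its mean with probability at most $\exp(-\kappa^2f_0H^dk/2)$. Since $k\ge\ln n$, this is at most $n^{-2}$ for large $H$. There are at most $n$ cubes. Thus, with probability at least $1-1/n$, supply exceeds demand in every cube by at least $2\kappa f_0H^dk$, which is at least $k$ for large $H$.

On this event, fill the blocks and anchors in each $F$ with users whose samples lie in $F$. Place the remaining users of $F$, of whom there are at least $k$, at one parking spot within $Cr$ of $F$. No user is moved by more than $(2H\sqrt d+C)r$. By Lemma 5(d), the input is tame.

*Destinations.* By (8) and Lemma 5(a), the blocks hold at least $(1-6\kappa-o(1))n$ users. A user in a block of tube $a$ with $x_u\notin Q_a$ starts within $2H\sqrt d\,r$ of $I\setminus Q_a$. For small $r$, the $Cr$-neighborhood of that region misses the compact set $S_a$. By Lemmas 4(b) and 5(b), there are at most $\eta n_a$ such users.

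Hence all but $(7\kappa+o(1))n$ users belong to a block of the tube $a$ for which $x_u\in Q_a$. For all $t\ge C/r$, each of these users is within $\eta+o(1)$ of $\bar y_a$. By (8) and the law of large numbers, with probability $1-o(1)$,

$$\frac1n\sum_a\sum_{u:\,x_u\in Q_a}|\Phi(x_u)-\bar y_a|\le2\kappa.$$

Adding the three errors gives $\operatorname{dist}(\phi^{(t)},y)\le10\kappa+o(1)\le\varepsilon$ for large $n$ and all $t\ge C/r$. Replacing $C$ by $2H\sqrt d+C$ completes the proof. ∎
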